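# Backdoor Defense Without Learning on Smooth Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Christiano, Hilton, Lecomte and Xu introduced a game in which a defender must recognize a backdoor trigger at evaluation time, and asked for a natural class of models that is easy to defend but hard to learn. They defended decision trees under the uniform distribution. There, however, a defender can also relearn the tree by querying it. We study the game under unknown *smooth* distributions, whose density is at most $K$ times uniform.

Our main result is a sharp threshold. Polynomial-size decision trees on $N$ variables can be defended whenever $K=N^{O(1)}$, unconditionally, with one evaluation and no samples. If juntas are hard to learn, these trees are not learnable from examples, and for $K=N^{\omega(1)}$ no efficient defender noticeably beats a coin flip. Learning with queries does not explain the defense. DNF formulas and tree ensembles are also learnable with queries, yet under the same assumption their optimal confidence at polynomial density is $3/4$ and $1/2$, respectively. For ensembles, defense already fails at density $1+N^{-1/25}$.

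## 1 Introduction

Models are often deployed by parties who did not train them. The trainer may have planted a backdoor, so that the model is accurate on almost all inputs and wrong on a chosen one. Can the deployer, who holds the model's code, recognize that input when it arrives?

Christiano, Hilton, Lecomte and Xu [CHLX25] formalize this as a game between an *attacker* and a *defender*. The attacker fixes a distribution $D$ and a model $f$. It receives a random trigger $x^*\sim D$ and produces a model $f^*$ that is close to $f$ under $D$ but disagrees with it at $x^*$. The defender must tell $(f^*,x^*)$ from $(f,x)$, where $x\sim D$.

One natural defense is to relearn the model from random examples and compare the two predictions. This works for every efficiently PAC learnable class, but few expressive classes are known to be learnable. Accordingly, [CHLX25, Section 7.1] pose the problem of finding a natural class that can be defended although it cannot be learned. They show that decision trees have a very fast defense under the uniform distribution: reject inputs that reach a deep leaf.

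Under the uniform distribution, though, a second generic defense is available. The defender can query the model and so relearn it in polynomial time [KM93]. Two questions therefore remain: *under which distributions can trees be defended, and is their defense more than a shortcut for learning?*

We answer both for the scale of smooth distributions. A distribution on $\{0,1\}^N$ is $K$-smooth if no point has probability above $K2^{-N}$. It is unknown to the defender, may have complicated correlations, and may vanish on most of the cube. The value $K=1$ gives the uniform distribution, and $K=2^N$ gives the unrestricted game.

We reach three conclusions. The negative statements assume that juntas are hard to learn.

1. *Trees can be defended up to polynomial density and no further.* The depth test works for every $K=N^{O(1)}$, while every efficient defender fails for $K=N^{\omega(1)}$.
2. *Learnability does not determine defendability.* At polynomial density, trees, DNF formulas and tree ensembles are all learnable with queries, and none is learnable from examples. The best confidence of an efficient defender is $1$, $3/4$ and $1/2$, respectively.
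3. *The number of trees has its own threshold.* At polynomial density, an ensemble of $O(1)$ trees can be defended and an ensemble of $\omega(1)$ trees cannot.

This gives a natural separation of defense from learning on smooth distributions. We do not give one for the unrestricted game, and the first conclusion shows that trees cannot provide it.

### 1.1 Our techniques

Our techniques have a parallel in the work of Canetti, Goldwasser and Zamir [CGZ26] on model ownership. They hide a watermark at pseudorandom locations and show that whoever removes it must be a *self-corrector*. That is, the remover computes canonical values that do not depend on how the model was perturbed. Following them, we view a backdoor defender as a self-corrector.

On the positive side, we construct a canonical object. For each $D$ and $f$ there is one small set $B$ outside of which a shallow leaf of *any* nearby tree reports the value of $f$. The set does not depend on the attacker's model, so a random trigger misses it. Bounding its mass amounts to showing that large subcubes which each nearly avoid a dense measure cannot jointly cover it.

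On the negative side, we use hiding to limit what the defender's verdict can depend on. The input encodes a string of bits, each as the value of a secret junta. A model reveals the juntas it reads, and the other bits stay hidden. An efficient defender must then correct the model from the bits that the model itself reads. Whether this is possible is an information-theoretic question, which we answer by explicit couplings.

### 1.2 Connection to Previous Works

**Runtime detection.** The closest work is [CHLX25], to which the game and the depth test are due. That paper also separates defense from learning with a random oracle, and rules out defending general circuits using indistinguishability obfuscation. It asks whether circuits of logarithmic depth can be defended. Our attacks give a negative answer under the junta hypothesis, even for nearly uniform distributions.

**Self-correction.** Self-correction originates with Blum, Luby and Rubinfeld [BLR93]. Goldwasser, Shafer, Vafa and Vaikuntanathan [GSVV25] use it to remove backdoors when the input distribution is fixed and known. The dichotomy of [CGZ26] concerns black-box access and evasive perturbations. Here the defender sees the code, and the attacker may change the model freely outside the support of $D$. We share the self-correction viewpoint of [CGZ26] but use none of its theorems.

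**Undetectable backdoors and deniability.** The backdoors of [GKVZ22, BRV26] are hidden from an observer who inspects the model. Our defender is also handed the trigger. Opening a chosen subset of keys to explain a ciphertext differently is an idea from deniable encryption [CDNO97]. Our attack on trees is close to the majority-based scheme of O'Neill, Peikert and Waters [OPW11]. The added constraints here are smoothness and the size of the model.

**DNF sparsification.** Up to the exponents, the uniform case of our covering lemma follows from the decision list compression theorem of Lovett, Wu and Zhang [LWZ20]. We give a short direct proof. Its encoding step is theirs, and Shearer's entropy argument replaces their use of hypercontractivity.

**Organization.** Section 2 gives the definitions. Section 3 states the results and treats the uniform distribution. Sections 4 and 5 present the defense and the attacks. Section 6 lists open problems.

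## 2 Backdoor Defenses and Smooth Distributions

Models are functions $\{0,1\}^N\to\{0,1\}$, and $\log$ has base 2. A *term* is a conjunction of literals on distinct variables. We identify it with the subcube it defines, and its *width* is the number of literals. We use three representations.

- A **decision tree** has size equal to its number of leaves. The depth of a leaf is the number of distinct variables on its path.
- A **DNF formula** has size equal to its number of terms.
- An **ensemble** is a list of trees with integer leaf values. It outputs 1 when the values reached have nonnegative sum. Its size is the sum of $1+|\text{value}|$ over all leaves.

### 2.1 Defenses

**Definition 2.1 (The game [CHLX25], with smoothness $K$).** Fix a class $\mathcal F$ and $\varepsilon>0$.

1. The attacker chooses $f\in\mathcal F$ and a $K$-smooth distribution $D$.
2. It receives $x^*\sim D$ and chooses $f^*\in\mathcal F$. This choice is *valid* if $D(f^*\ne f)\le\varepsilon$ and $f^*(x^*)\neq f(x^*)$.
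3. A fair coin sets $(f',x')$ to either the *benign* pair $(f,x)$, with a fresh $x\sim D$, or the pair $(f^*,x^*)$.
4. The defender receives the representation of $f'$, the point $x'$, and samples from $D$ labeled by $f'$. It accepts or rejects.

The defender loses if it rejects the benign pair or accepts a valid $(f^*,x^*)$. Its *confidence* is its winning probability against the worst attacker.

**Definition 2.2 (Efficient defendability).** A class is *efficiently defendable at smoothness $K(N)$* if there is a polynomial $Q$ such that, whenever $\varepsilon<1/Q(N,1/\delta)$, a defender running in time $\mathrm{poly}(N,1/\delta)$ has confidence at least $1-\delta$.

Our defenses apply to models of any polynomial size. Our attacks use models of size at most $N$ and defeat defenders given by randomized circuits.

**Discussion.** A defender is a self-corrector for a random point. To recover $f(x')$, output $f'(x')$ upon acceptance and its complement upon rejection.

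### 2.2 Juntas

A $k$-junta is a function of at most $k$ of its variables.

**Junta hypothesis.** *There is no constant $a$ such that, for every $k$, randomized circuits of size $O_k(n^a)$ can identify any $k$-junta on $n$ variables from uniform random examples with probability $2/3$.*

This is the standard conjecture that junta learning is not fixed-parameter tractable, stated for circuits [BFKL93, MOS04]. For comparison, Valiant's algorithm [Val15] takes time about $n^{0.6k}$. Vardi [Var26] derives hardness in the distribution-free PAC model from subexponential LWE. We need the hypothesis for uniform examples.

## 3 Result Statements: Defense vs. Learning

We start with the easy case $K=1$, where all three classes can be self-corrected by learning. The learner is a version of Jackson's Harmonic Sieve [Jac97].

**Proposition 3.1.** *Polynomial-size trees, DNF formulas and ensembles are efficiently defendable at smoothness 1. They are also efficiently learnable with membership queries under every $N^{O(1)}$-smooth distribution.*

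*Proof.* Use labels $\pm1$. The indicator of a term has Fourier $\ell_1$-norm 1. Hence a model $f$ of size $s$ is the sign of a function $G$ with $|G|\geq1$ and $\|\hat G\|_1\le W:=2s+1$.

We use the algorithm of [KM93] in the following form. Given $\theta$ and queries to $g:\{0,1\}^N\to[-1,1]$, it either finds a signed parity $\chi$ with $\mathbb E[g\chi]\ge\theta/2$, or correctly reports that all Fourier coefficients of $g$ have magnitude below $\theta$. It fails with probability $\delta'$, runs in time $\mathrm{poly}(N,1/\theta,\log(1/\delta'))$, and each of its queries is uniformly distributed.

Set $\theta=\delta/(8W)$ and $\psi=0$. Repeatedly run the algorithm on $g=f/(1+e^{f\psi})$, and add $\theta\chi$ to $\psi$ whenever it finds a parity $\chi$. Each update lowers $\mathbb E\ln(1+e^{-f\psi})$ by at least $\theta^2/2-\theta^2/8$, so there are at most $2/\theta^2$ updates. At termination,
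$$\tfrac12\Pr[f\psi\le0]\le\mathbb E[gG]\le\theta W .$$
So, with overall failure probability set to $\delta/4$, we get uniform error at most $\delta/4$ from some polynomial number $t$ of queries. Replacing $\delta$ by $\delta/K$ proves the second claim.

The defender runs this learner on $f'$ and accepts if $f'(x')\psi(x')>0$. On the same coins, the runs on $f$ and on a valid $f^*$ coincide except with probability $t\varepsilon$. The run on $f$ is independent of $x^*$. The defender therefore loses with probability at most $\delta/2+t\varepsilon$. ∎

For $K>1$ this defense breaks down, because its queries can fall outside the support of $D$. Our main positive result is that trees can be defended anyway.

**Theorem 3.2 (Defense).** *Let $\delta\in(0,1)$, $\Lambda=sK/\delta$, $w=\lfloor\log\Lambda\rfloor$ and $\varepsilon\le\Lambda^{-6}/4$. At smoothness $K$:*

1. *For trees of size $s$, accepting exactly when $x'$ reaches a leaf of depth at most $w$ has confidence at least $1-\delta$.*
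2. *For DNF formulas of size $s$, an efficient defender using one sample has confidence at least $3/4-2\delta$.*

An ensemble of $j$ trees and size $s$ can be written as a tree of size $s^j$. Part 1 therefore also covers ensembles of $O(1)$ trees.

The next theorem shows that the range of $K$, the constant $3/4$, and the number of trees are all optimal.

**Theorem 3.3 (Attacks).** *Assume the junta hypothesis, and let $c\ge1$ be an integer. At $\varepsilon=N^{-c}$, every defender of size $O(N^c)$ has, for infinitely many $N$, confidence at most*

1. *$1/2+N^{-c}$ for trees, DNF formulas and ensembles, if $K=N^{\omega(1)}$;*
2. *$3/4+N^{-c}$ for DNF formulas, if $K=\omega(1)$;*
3. *$1/2+N^{-c}$ for ensembles of at most $j(N)$ trees, if $j=\omega(1)$ and $K\ge N^{\gamma}$ for a constant $\gamma>0$;*
4. *$1/2+N^{-c}$ for ensembles, if $K\ge1+N^{-1/25}$.*

*Moreover, DNF formulas are not efficiently defendable at any constant smoothness $K>1$.*

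Together these results give the following picture.

**Corollary 3.4.** *Assume the junta hypothesis. None of the three classes is efficiently learnable from uniform random examples, and their efficient defendability is given by the table. A number in parentheses is the optimal confidence of efficient defenders, up to an arbitrarily small inverse polynomial.*

| | $K=1$ | constant $K>1$ | $K=N^{\gamma}$, any $\gamma>0$ | $K=N^{\omega(1)}$ |
|---|---|---|---|---|
| Trees | yes | yes | yes | no ($1/2$) |
| DNF formulas | yes | no | no ($3/4$) | no ($1/2$) |
| Ensembles | yes | no ($1/2$) | no ($1/2$) | no ($1/2$) |

*Proof.* Only the claim about learning remains. A $k$-junta has size $O(2^k)$ in each class, and each relevant variable has influence at least $2^{1-k}$. The influences of a hypothesis with error $2^{-k}/10$ therefore reveal the relevant variables, after which examples reveal the truth table. An efficient learner would thus refute the junta hypothesis. ∎

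## 4 The Defense

### 4.1 High-Level Overview

Suppose a trigger reaches shallow leaves of both $f$ and $f^*$. The two leaves intersect in a large subcube on which the models disagree. Under the uniform distribution this contradicts validity. A smooth distribution, however, may put almost no mass on that subcube.

What remains true is that the leaf of $f^*$ contains the trigger but almost no mass with the trigger's true label. Call a narrow term with this property a *hole*. There can be superpolynomially many holes, so a union bound does not control their total mass. We instead order the holes and bound the square roots of the volumes they successively add.

### 4.2 The Covering Lemma

We work with any product distribution $\nu$ of full support on $\{0,1\}^N$. The *cost* of a term $T$ is
$$\prod_{\text{literals }l\text{ of }T}\Big(1+\frac1{\nu(l)}\Big).$$
For uniform $\nu$, a term of width $w$ has cost $3^w$.

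**Lemma 4.1.** *Let $T_1,\dots,T_r$ be terms of cost at most $\kappa$, and let $A_i=T_i\setminus\bigcup_{j<i}T_j$. Then $\sum_i\sqrt{\nu(A_i)}\le\kappa$.*

*Proof.* Draw a restriction $\rho$ by choosing a uniformly random set $I\subseteq[N]$ and assigning its variables according to $\nu$. Let $q_i$ be the probability that some point of $A_i$ is consistent with $\rho$. We show that $\sum_iq_i\le\kappa$ and that $q_i\ge\sqrt{\nu(A_i)}$.

For the first bound, suppose $x\in A_i$ is consistent with $\rho$. Let $J$ be the set of variables of $T_i$ left free by $\rho$. Extend $\rho$ to $\rho'$ by setting these variables as $T_i$ requires. The point $x$ is still consistent with $\rho'$, and it violates every earlier term. Hence $T_i$ is the first term that $\rho'$ forces to be true.

It follows that $\rho'$ determines $i$, and $(\rho',J)$ determines $\rho$. Also, $\Pr[\rho]$ equals $\Pr[\rho']$ times the product of $1/\nu(l)$ over the literals of $T_i$ on $J$. Summing over all $J$ gives at most $\kappa\Pr[\rho']$. Summing over $\rho'$ then gives $\sum_iq_i\le\kappa$.

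For the second bound, assume $A_i\neq\emptyset$ and let $\sigma$ be $\nu$ conditioned on $A_i$. Then $\mathrm{KL}(\sigma\|\nu)=\log(1/\nu(A_i))$. Put
$$d_j=\mathbb E_{x\sim\sigma}\,\mathrm{KL}\big(\sigma(x_j\mid x_{<j})\,\big\|\,\nu_j\big).$$
The chain rule gives $\sum_jd_j=\mathrm{KL}(\sigma\|\nu)$. The chain rule and convexity give $\mathrm{KL}(\sigma_I\|\nu_I)\le\sum_{j\in I}d_j$ for the marginals on $I$.

Let $v_I$ be the $\nu_I$-measure of the projection of $A_i$ to $I$. Since $\sigma_I$ is supported on this projection, $\log(1/v_I)\le\mathrm{KL}(\sigma_I\|\nu_I)$. Averaging over $I$ yields
$$\mathbb E_I\log(1/v_I)\le\tfrac12\log(1/\nu(A_i)).$$
By Jensen's inequality, $q_i=\mathbb E_Iv_I\ge\sqrt{\nu(A_i)}$. ∎

**Lemma 4.2 (A canonical exceptional set).** *Let $D\le K\nu$ pointwise, let $f$ be any Boolean function, and let $\varepsilon,\kappa>0$. There is a set $B$ with $D(B)\le2\kappa\sqrt{\varepsilon K}$ such that the following holds for every function $f'$ with $D(f'\ne f)\le\varepsilon$. If $x\notin B$ lies in a term of cost at most $\kappa$ on which $f'$ is constant, then $f'(x)=f(x)$.*

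*Proof.* For $b\in\{0,1\}$, define $\mu_b(A)=D(A\cap f^{-1}(b))$. List all terms $T_1,T_2,\dots$ that have cost at most $\kappa$ and satisfy $\mu_b(T_i)\le\varepsilon$. Let $B_b=f^{-1}(b)\cap\bigcup_iT_i$. By Lemma 4.1,
$$D(B_b)=\sum_i\mu_b(A_i)\le\sum_i\min\{\varepsilon,K\nu(A_i)\}\le\sum_i\sqrt{\varepsilon K\nu(A_i)}\le\kappa\sqrt{\varepsilon K}.$$

Take $B=B_0\cup B_1$. Suppose $f(x)=b$, and $f'$ equals $1-b$ on a term $T\ni x$ of cost at most $\kappa$. Then $\mu_b(T)\le D(f'\ne f)\le\varepsilon$, so $x\in B_b$. ∎

The lemma gives more than the game requires. Even an attacker who selects its own triggers can get them past the depth test only inside $B$.

### 4.3 Proof of Theorem 3.2

Apply Lemma 4.2 with uniform $\nu$ and $\kappa=3^w\le\Lambda^{1.6}$. This gives
$$D(B)\le\Lambda^{1.6}\Lambda^{-3}\sqrt K\le\delta .$$
Also, any $s$ terms of width greater than $w$ have total mass at most $sK2^{-(w+1)}\le\delta$.

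*Trees.* The benign pair is rejected only at a deep leaf, which has probability at most $\delta$. A valid pair is accepted only if $x^*\in B$. The set $B$ is fixed before $x^*$ is drawn, so this also has probability at most $\delta$.

*DNF formulas.* If $f'(x')=1$, the defender accepts exactly when $x'$ satisfies a term of $f'$ of width at most $w$. As for trees, this case contributes at most $\delta$ to the probability of losing.

If $f'(x')=0$, the defender draws one sample and accepts exactly when its label is 0. Let $\pi=D(f=1)$. The benign pair is rejected in this way with probability $(1-\pi)\pi$. A valid pair in this case has $f(x^*)=1$, so it occurs and is accepted with probability at most $\pi(1-\pi+\varepsilon)$.

The total probability of losing is at most $\delta+\pi(1-\pi)+\varepsilon/2\le1/4+2\delta$. ∎

### 4.4 Beyond the Uniform Reference Measure

Suppose only that $D\le K\nu$ for an *unknown* product distribution $\nu$, and that the trees have size $s$ and depth at most $d$. The defender draws $t=\lceil s/\delta\rceil$ samples and accepts if one of them reaches the same leaf as $x'$.

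The benign pair is rejected with probability $\sum_TD(T)(1-D(T))^t\le s/t\le\delta$, where the sum is over leaves. A trigger whose leaf has mass below $\delta/t$ is accepted with probability at most $\delta$. Every other leaf has $\nu(T)\ge\delta/(tK)$, and hence cost at most $2^d/\nu(T)\le2^dtK/\delta$. By Lemma 4.2, the defender loses with probability at most
$$\delta+\frac{2^dtK}{\delta}\sqrt{\varepsilon K}.$$
Trees of logarithmic depth are therefore efficiently defendable under every distribution that has polynomial density with respect to some product distribution.

### 4.5 Beyond Boolean Features

Let each feature be an integer written with a fixed number of bits, and let $D$ be $K$-smooth on all the bits. Consider trees of depth at most $d$ whose nodes compare one feature with a threshold.

A leaf restricts at most $d$ features to intervals. Split each interval into its maximal dyadic subintervals, of which there are at most two of each length. This partitions the leaves into terms over the bits, and the term containing $x'$ is easy to compute. Summing over all these terms,
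$$\sum_T2^{-\mathrm{width}(T)/2}\le2^d\Big(\sum_{i\ge0}2\cdot2^{-i/2}\Big)^d\le14^d .$$
So the terms of width greater than $w=\lceil2\log(14^dK/\delta)\rceil$ have total mass at most $K2^{-w/2}14^d\le\delta$.

The defender accepts if the term containing $x'$ has width at most $w$. By Lemma 4.2 it has confidence $1-\delta$ once $\varepsilon\le\delta^2/(4K9^w)$. This bound is inverse polynomial in $2^d$, $K$ and $1/\delta$. It does not depend on the number of features or their precision.

## 5 The Attacks

### 5.1 High-Level Overview

We first design each attack on a string $y$ of $m$ hidden bits, called the *pattern*. Many models predict the label of $y$ accurately, and each reads only a subset $R$ of its bits. Given a trigger, the attacker chooses $R$ so that $y_R$ looks like part of a typical pattern with the opposite label.

Section 5.2 obtains a predicate that hides bits. Section 5.3 turns any attack on patterns into an attack in the game, with no loss in smoothness. Section 5.4 supplies the patterns.

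### 5.2 Hiding a Bit

Let $P:\{0,1\}^k\to\{0,1\}$ be nonconstant, and let $S$ be a uniformly random tuple of $k$ distinct indices in $[n]$. Write $Z_{S,b}$ for the uniform distribution on $\{z\in\{0,1\}^n:P(z_S)=b\}$.

A *guesser* receives samples from $Z_{S,0}$, samples from $Z_{S,1}$, and a challenge from $Z_{S,b}$. Its *advantage* is the probability that it outputs 1 when $b=1$, minus this probability when $b=0$.

**Lemma 5.1.** *Assume the junta hypothesis. For every $a$ there is a nonconstant predicate $P$ with $\Pr[P=1]\le1/2$ such that, for infinitely many $n$, every guesser of size $n^a$ has advantage of magnitude below $n^{-a}$.*

*Proof.* Suppose this fails for some $a$. Complementing $P$ does not affect the problem. So every nonconstant predicate has, for all large $n$, a guesser of size $n^a$ whose advantage has magnitude at least $\tau=n^{-a}$.

We first find a relevant variable of an unknown nonconstant $k$-junta $g$. Each label has probability at least $2^{-k}$, so random examples let us sample from $g^{-1}(0)$ and $g^{-1}(1)$. For a candidate predicate and $0\le j\le n$, modify the samples and the challenge as follows. Replace their first $j$ coordinates by fresh random bits, and then apply one common random permutation of the coordinates. Let $e_j$ be the resulting advantage of the candidate's guesser.

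We have $e_n=0$. If variable $j$ is irrelevant then $e_j=e_{j-1}$, because that coordinate was already uniform and independent. For the correct predicate, $|e_0|\ge\tau$, so some $|e_j-e_{j-1}|$ is at least $\tau/n$.

Estimate every $e_j$, for each of the at most $2^{2^k}$ candidates, to within $\tau/(8n)$. Some estimated gap then exceeds $\tau/(2n)$, and every such gap identifies a relevant variable.

Now recurse as in [MOS04]. For each value of that variable, keep the examples with this value and rerandomize the variable. This gives uniform examples of a $(k-1)$-junta. Constant functions are recognized by sampling. There are fewer than $2^{k+1}$ calls, and the total size is $O_k(n^{a'})$ with $a'$ depending only on $a$. This contradicts the hypothesis. ∎

For the rest of the section, fix $c$ and take the predicate $P$ given by Lemma 5.1 for $a=2c+3$. Let $k$ be its arity and $p=\Pr[P=1]\in[2^{-k},1/2]$. Let $n$ be a sufficiently large length at which $P$ is hard, and set $N=n^2$. Implicit constants may depend on $c$ and $P$.

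### 5.3 The Construction

Write $\nu_p$ for the law of $m$ independent bits that each equal 1 with probability $p$.

**Definition 5.2 (Pattern scheme).** A *pattern scheme* with smoothness $K$ and error $\eta$ consists of:

- distributions $Y_0,Y_1$ on $\{0,1\}^m$ with disjoint supports, where $m\le n$;
- a weight $\beta\in(0,1/2]$ such that $Y=(1-\beta)Y_0+\beta Y_1$ satisfies $Y\le K\nu_p$;
- a family $\mathcal R$ of subsets of $[m]$, and functions $F_R$ depending only on $y_R$, such that $\Pr_{y\sim Y_b}[F_R(y)\neq b]\le\eta$ for all $R\in\mathcal R$ and both $b$.

The label $b$ is *disguisable* if there are jointly distributed $(R,y^\circ,y)$ such that $R$ is uniform in $\mathcal R$, the pattern $y^\circ\sim Y_{1-b}$ is independent of $R$, the pattern $y$ has law $Y_b$, and $\Pr[y_R\ne y^\circ_R]\le\eta$.

To realize a scheme, split $x\in\{0,1\}^N$ into blocks $z_1,\dots,z_n$ of $n$ bits. Choose independent random tuples $S_1,\dots,S_m$, and define the pattern of $x$ by
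$$y(x)_i=P\big((z_i)_{S_i}\big).$$
Let $f_R(x)=F_R(y(x))$. The scheme *fits* a class if each $f_R$ has a representation of size at most $N$ in the class that is determined by $R$ and $(S_i)_{i\in R}$.

**Lemma 5.3.** *Suppose a pattern scheme with smoothness $K$ and error $\eta\le N^{-c-1}$ fits $\mathcal F$. Consider any defender of size $O(N^c)$ at smoothness $K$ and $\varepsilon=N^{-c}$.*

1. *If the label 1 is disguisable, its confidence is at most $1-\beta/2+N^{-c}$.*
2. *If both labels are disguisable and $\beta=1/2$, its confidence is at most $1/2+N^{-c}$.*

*Proof.* By averaging, it suffices to give a randomized attacker.

*The attacker.* It chooses the tuples at random. The distribution $D$ draws $y\sim Y$ and then a uniform $x$ with pattern $y$. A uniform point of the cube has a pattern with law $\nu_p$, so
$$2^ND(x)=\frac{Y(y(x))}{\nu_p(y(x))}\le K .$$
The original model is $f=f_{R_0}$ for a uniform $R_0\in\mathcal R$.

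Suppose the trigger's pattern $y$ lies in the support of $Y_b$. If $b$ is disguisable, the attacker draws $(R,y^\circ)$ from the coupling conditioned on $y$, and plays $f^*=f_R$. Otherwise it plays $f$.

*Validity.* Any two of the models $f_R$ are at distance at most $2\eta\le\varepsilon$ under $D$. Given a disguisable $b$, except with probability $3\eta$ we have
$$F_{R_0}(y)=b\quad\text{and}\quad F_R(y)=F_R(y^\circ)=1-b .$$
In that case $f^*$ is valid.

*Unread bits do not affect the verdict.* Let $\alpha(R,y)$ be the probability that the defender accepts $f_R$ together with a random input of pattern $y$. This probability is also over the tuples and the samples.

Suppose $y$ and $y'$ differ only at one coordinate $i\notin R$. Fix all tuples other than $S_i$, the patterns of all samples, and all blocks other than the $i$-th in the samples and in the input. These choices are independent of $S_i$, and they determine the representation of $f_R$ and all its labels. What remains of the defender is a guesser for $S_i$, of size $O(n^{2c})\le n^a$. Averaging over the fixed choices gives $|\alpha(R,y)-\alpha(R,y')|\le n^{-a}$.

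Changing one coordinate at a time, we obtain
$$y_R=y'_R\quad\Longrightarrow\quad|\alpha(R,y)-\alpha(R,y')|\le n^{1-a}=N^{-c-1}.$$

*The defender's loss.* Let $\alpha_b$ be the probability of accepting the benign pair when its pattern is drawn from $Y_b$. The coupling for a disguisable $b$ satisfies $\mathbb E\,\alpha(R,y^\circ)=\alpha_{1-b}$, and it is independent of the tuples. So, given $b$, the attack is valid and accepted with probability at least
$$\alpha_{1-b}-4\eta-N^{-c-1}\ge\alpha_{1-b}-N^{-c}.$$

In case 1 the defender loses with probability at least
$$\tfrac12\big[(1-\beta)(1-\alpha_0)+\beta\alpha_0\big]-N^{-c}\ge\beta/2-N^{-c}.$$
In case 2 it loses with probability at least
$$\tfrac14\sum_b(1-\alpha_b)+\tfrac14\sum_b\alpha_{1-b}-N^{-c}=\tfrac12-N^{-c}.\qquad∎$$

### 5.4 Instantiating the Patterns

We now prove Theorem 3.3 by applying Lemma 5.3 to three schemes. The weight is $\beta=1/2$ unless stated otherwise.

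**Trees (part 1).** Let $r$ be the largest odd integer that is at most $(\log N)/(2k)$, so that $r\ge(\log N)/(4k)$. Put $C=4\cdot2^{8k(c+1)}$ and $m=Cr$. Let $Y_b$ be uniform on the strings with exactly $r$ entries different from $b$. Let $\mathcal R$ consist of all $r$-element sets, and let $F_R$ be the majority of $y_R$.

An error requires more than half of $R$ to lie among the exceptional entries. Hence
$$\eta\le2^r(r/m)^{r/2}=(4/C)^{r/2}\le N^{-c-1}.$$
Every pattern has $\nu_p$-probability at least $2^{-km}\ge N^{-C/2}$. The smoothness is therefore at most $N^{C/2}$, which is eventually below any $K=N^{\omega(1)}$. The model $f_R$ reads $kr\le\frac12\log N$ variables, so the scheme fits all three classes.

To disguise $b$, draw $R$ and $y^\circ\sim Y_{1-b}$ independently, and set $y_R=y_R^\circ$. Suppose $u$ of these entries equal $1-b$. Place $r-u$ further entries equal to $1-b$ at random positions outside $R$, and set the rest to $b$. The law of $y$ is invariant under permutations, and $y$ has exactly $r$ exceptional entries. So its law is $Y_b$, and both labels are disguisable.

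**DNF formulas (part 2 and the last claim).** Fix a constant $\lambda\in(0,1]$ and put
$$\ell=\Big\lfloor\frac{\log N}{4k}\Big\rfloor,\qquad M=\lceil\lambda p^{-\ell}\rceil,\qquad L=4k(c+2).$$
Then $\frac\lambda2N^{1/(4k)}\le M\le N^{1/4}+1$. The pattern consists of $M$ groups of $\ell$ bits, so $m=M\ell\le n$. Call a group *full* if all its bits are 1.

Let $Y_0$ be $\nu_p$ conditioned on having no full group. Let $Y_1$ be $\nu_p$ conditioned on having exactly $L$ full groups. Each $R\in\mathcal R$ consists of all but $L$ groups, and $F_R$ says whether some group in $R$ is full. The model $f_R$ is a DNF formula with at most $M2^{k\ell}\le N$ terms.

The function $F_R$ never errs on $Y_0$. On $Y_1$ it errs only if the full groups are exactly the omitted ones. Hence
$$\eta=\binom ML^{-1}\le(L/M)^L=O(N^{-c-2}).$$

To disguise the label 1, draw $R$ and $y^\circ\sim Y_0$ independently, and make the omitted groups full. The result has a uniformly random set of $L$ full groups. Its other groups are independent and conditioned on not being full. Its law is therefore $Y_1$.

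Under $\nu_p$, the number of full groups converges to a Poisson variable with mean $\lambda$. So the smoothness converges to
$$e^\lambda\max\{1-\beta,\ \beta L!/\lambda^L\}.$$
With $\lambda=1$ and $\beta=1/2$ this is a constant, which proves part 2.

For the last claim, suppose DNF formulas are efficiently defendable at a constant smoothness $K>1$. Take $c$ larger than the degrees of both polynomials in Definition 2.2. Choose $\lambda$ with $e^\lambda<K$, and set $\beta=\lambda^L/L!$. The scheme then has smoothness below $K$ for large $N$. For the constant $\delta=\beta/4$, the defender has size $O(N^c)$ and confidence $1-\beta/4$ at $\varepsilon=N^{-c}$. This contradicts Lemma 5.3.

**Ensembles (parts 3 and 4).** Write $|y|$ for the number of ones in $y$. Take parameters $0<\Gamma<\Gamma'$ and $m$, put $h=\lceil4\Gamma'/p\rceil$, and assume
$$h\Gamma'/m\le\Gamma/2.\tag{1}$$
Let $Y_1$ be $\nu_p$ conditioned on $|y|-pm\in[\Gamma,\Gamma']$. Let $Y_0$ be $\nu_p$ conditioned on $|y|-pm\in[-\Gamma',-\Gamma]$. Each $R\in\mathcal R$ is the complement of an $h$-element set $H$, and $F_R(y)=1$ exactly when $|y_R|\ge p(m-h)$.

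Given $|y|$, the count $|y_H|$ is hypergeometric, and by (1) its mean is within $\Gamma/2$ of $ph$. Hoeffding's inequality for sampling without replacement [Hoe63] gives
$$\Pr\big[\,\big||y_H|-ph\big|\ge\Gamma\,\big]\le\eta:=2e^{-\Gamma^2/(2h)}.\tag{2}$$
Outside this event, $|y_R|-p(m-h)$ has the same sign as $|y|-pm$, so $F_R$ is correct.

To disguise $b$, independently draw $R$, a pattern $y^\circ\sim Y_{1-b}$, and a number $v$ distributed as the weight of a sample from $Y_b$. Let $u=v-|y^\circ_R|$. If $0\le u\le h$, set $y_R=y^\circ_R$ and place $u$ ones at random in $H$. Otherwise let $y$ be a random string of weight $v$. The law of $y$ is invariant under permutations and $|y|=v$, so $y\sim Y_b$.

We have $u=(v-|y^\circ|)+|y^\circ_H|$. By (2), this is within $3\Gamma'$ of $ph$ except with probability $\eta$. Since $(1-p)h\ge ph\ge4\Gamma'$, it then lies in $[0,h]$. Both labels are therefore disguisable, and it remains to choose the parameters.

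*Few trees.* Let $\Gamma=C_1\ln N$, $\Gamma'=\Gamma+1$ and $m=\lceil C_2\ln N\rceil$, where $C_1=10(c+2)/p$ and $C_2\ge20C_1/p$. For large $N$ we have $h\le5\Gamma/p$, so (1) holds and $\eta\le2N^{-c-2}$.

Each conditioning window contains an integer weight $v$. The standard lower bound on binomial probabilities, followed by $\mathrm{KL}\le\chi^2$ (in nats), gives
$$\nu_p(|y|=v)\ge\frac{1}{m+1}\exp\Big(-\frac{\Gamma'^2}{p(1-p)m}\Big)\ge\frac{N^{-8C_1^2/(pC_2)}}{m+1}.$$
For a large enough constant $C_2$, the smoothness is therefore at most $N^\gamma$.

Split $R$ into $O(1)$ sets of at most $(\log N)/(2k)$ indices. For each set, one tree with at most $\sqrt N$ leaves counts the ones of the pattern in that set. A further one-leaf tree contributes $-\lceil p(m-h)\rceil$. This ensemble computes $f_R$, has size $O(\sqrt N\log N)$, and has $O(1)\le j(N)$ trees. Part 3 follows.

*Nearly uniform inputs.* Let $m=n$, $\Gamma=n^{0.4}$ and $\Gamma'=n^{0.55}$. Then $h=O(n^{0.55})$, so (1) holds and $\eta=e^{-\Omega(n^{1/4})}$. By the Berry–Esseen theorem, each window has $\nu_p$-probability at least $1/2-O(n^{-0.1})$. The smoothness is therefore $1+O(N^{-1/20})\le1+N^{-1/25}$.

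The model uses one tree of depth $k$ for each index in $R$ and one constant tree, so its size is $O(n)$. Part 4 follows, and this completes the proof of Theorem 3.3. ∎

## 6 Discussion and Open Problems

On smooth distributions, three classes with the same learnability have three different optimal confidences. The difference follows their certificates. A tree exhibits a narrow term that certifies either label, a DNF formula does so for one label, and an ensemble need not do so for either.

**Beyond Certificates.** Lemma 4.2 shows that narrow certificates suffice for defense. Are they also necessary for monotone functions of juntas? Does the lemma remain true when terms are replaced by affine subspaces of logarithmic codimension? That would give a defense for parity decision trees.

**Deep Trees with Biased Features.** Sections 4.4 and 4.5 require logarithmic depth. With rare features, a leaf can be both deep and heavy, and its cost can be exponential. We do not know whether all polynomial-size trees can be defended in these settings.

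**Black-Box Setting.** Our defender reads the depth of a leaf from the code. It is open whether queries and samples alone suffice in polynomial time. A negative answer would show that inspecting a natural model provides security that observing its behavior cannot.
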